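\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Ek}[1]{\mathbb{E}_k\left[#1\right]}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\sqnorm}[1]{\lVert#1\rVert_2^2}
\newcommand{\inp}[2]{\langle#1,#2\rangle}
\newcommand{\xstar}{x^{*}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Convergence Proof for\\ Stochastic Reweighted Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic reweighted gradient descent (SRG) chooses its sampling probabilities
from a table of past gradients. El Hanchi and Stephens proved that its error is
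governed by the smallest variance that importance sampling can attain at the
minimizer. Their proof relies on a closed form for the probabilities, a second
moment bound with four free parameters, and a numerical search for constants.
We give a proof that needs none of these. It rests on one inequality, obtained
by expanding a square: optimizing the probabilities for the wrong gradients
costs at most the weighted squared error in those gradients. The theorem follows
with its original Lyapunov function, rate and noise term, and for step sizes
more than three times as large.
\end{abstract}

\section{Introduction}
\label{introduction}
Consider the finite-sum problem:
\begin{equation*}
    \min_{x \in \Rd} F(x) \coloneqq \frac{1}{n}\sum_{i=1}^{n} f_i(x)
\end{equation*}
with differentiable components $f_i : \Rd \to \mathbb{R}$, under three standard
hypotheses.

\begin{assumption}
\label{strongly-convex}
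There is a $\mu > 0$ such that
$F(y) \geq F(x) + \inp{\nabla F(x)}{y-x} + \frac{\mu}{2}\sqnorm{y-x}$
for all $x, y \in \Rd$.
\end{assumption}
\begin{assumption}
\label{convex}
Every $f_i$ is convex.
\end{assumption}
\begin{assumption}
\label{smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

Write $\xstar$ for the minimizer of $F$. With a constant step size, stochastic
gradient descent (SGD) converges linearly up to an error governed by $\sigma^2$,
the variance of its gradient estimator at $\xstar$ \citep{gower2019}. SAGA
removes this error by using stored gradients as control variates
\citep{defazio2014}, and it has a short Lyapunov analysis
\citep{hofmann2015,defazio2016}.

Past gradients can also be used to decide which component to sample.
\citet{borsos2018} and \citet{elhanchi2020} obtained regret bounds for such
schemes when the gradients are bounded. \citet{elhanchi2021} then introduced SRG
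and analyzed it under Assumptions \ref{strongly-convex}--\ref{smooth}. Their
main result (Theorem 1 there) is a recursion like that of SGD, in which
$\sigma^2$ gives way to $\sigma_*^2$, the variance at $\xstar$ under the best
sampling distribution.

The difficulty is that SRG optimizes its distribution for the stored gradients,
while the variance depends on the true ones. The original proof handles this in
four stages. It takes from \citet{elhanchi2020} a formula for the distribution
in terms of the sorted gradient norms and a threshold. It studies the threshold
to bound the optimal value, refining Lemma 6 of \citet{borsos2018}. It passes
from the true gradients to the stored ones and back by Young's inequalities with
four free parameters. Finally, it solves a five-variable program numerically to
fix the constants. The later version \citep{elhanchi2022} changes the algorithm,
and samples instead from a mixture with the uniform distribution. We know of no
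other proof for the original method. This raises the question:
\textit{Does SRG admit an analysis as direct as that of SAGA?}

\medskip
\noindent\textbf{Contributions}: We show that it does.
\begin{itemize}
    \item We prove a Pythagorean inequality for the sampling distribution
    (Proposition \ref{pythagoras}). It uses only first-order optimality, so the
    distribution is never computed.
    \item We deduce a second moment bound with no free parameters
    (Lemma \ref{second_moment}). These two steps replace the four stages above.
    \item We recover the full theorem (Theorem \ref{main}). The constant $1/20$
    in its step size condition becomes $0.1635$ with the original Lyapunov
    function, and $1/5$ with a different weight in that function.
\end{itemize}
The Lyapunov function, the recursion for the table and the expansion of one
gradient step are not new. We take them from \citet{elhanchi2021}, who adapted
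them from the analyses of SAGA cited above. Every step is proved below.

\section{Algorithm}
\label{algorithm}
Let $\Delta$ be the probability simplex in $\mathbb{R}^n$, and let
$\Delta(\eps) \coloneqq \{p \in \Delta \mid p^i \geq \eps \text{ for all } i\}$
for $\eps \in (0, 1/n]$. A \emph{table} is a family $u = (u^i)_{i=1}^n$ of
vectors in $\Rd$. For a table $u$ and $p \in \Delta(\eps)$, define:
\begin{equation*}
    V(u, p) \coloneqq \sum_{i=1}^{n} \frac{\sqnorm{u^i}}{p^i}.
\end{equation*}
SRG \citep[Algorithm 1]{elhanchi2021} takes step sizes $\alpha_k > 0$, lower
bounds $\eps_k \in (0, 1/n]$, a point $x_0$ and a table $g_0$. Iteration $k$ has
three steps:
\begin{enumerate}
    \item Choose a minimizer $p_k$ of $V(g_k, \cdot)$ over $\Delta(\eps_k)$.
    \item Draw $i_k \sim p_k$ and set
    $x_{k+1} = x_k - \alpha_k v_k$, where
    $v_k \coloneqq \nabla f_{i_k}(x_k)/(n p_k^{i_k})$.
    \item With probability $\eps_k/p_k^{i_k}$, overwrite entry $i_k$ of the
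    table with $\nabla f_{i_k}(x_k)$. Otherwise leave the table unchanged. Call
    the result $g_{k+1}$.
\end{enumerate}
We write $\mathbb{E}_k$ for expectation conditional on everything that precedes
the draw of $i_k$. Step 2 gives:
\begin{equation}
    \Ek{v_k} = \nabla F(x_k), \qquad
    \Ek{\sqnorm{v_k}} = \frac{1}{n^2}\,
    V\bigl((\nabla f_i(x_k))_{i=1}^n,\, p_k\bigr).
    \label{moments}
\end{equation}

\section{Convergence analysis}
\label{convergence}
The noise term of the theorem involves the constant:
\begin{equation*}
    \sigma_* \coloneqq \frac{1}{n}\sum_{i=1}^{n} \norm{\nabla f_i(\xstar)}.
\end{equation*}
Its square lies between $\sigma^2/n$ and
$\sigma^2 = \frac{1}{n}\sum_{i=1}^n \sqnorm{\nabla f_i(\xstar)}$.

\subsection{A Pythagorean inequality for $p_k$}
The following result says how well a distribution optimized for one table
performs on another.

\begin{proposition}
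\label{pythagoras}
Let $p$ minimize $V(g, \cdot)$ over $\Delta(\eps)$. Then for every table $u$ and
every $q \in \Delta(\eps)$:
\begin{equation*}
    V(u, p) \leq V(u, q) + V(u - g, p).
\end{equation*}
\end{proposition}
\begin{proof}
Put $w^i \coloneqq g^i/p^i$. The segment from $p$ to $q$ lies in $\Delta(\eps)$,
so:
\begin{equation*}
    0 \leq \frac{d}{dt} V\bigl(g, p + t(q-p)\bigr)\Big|_{t=0}
    = \sum_{i=1}^{n} (p^i - q^i)\sqnorm{w^i}.
\end{equation*}
Expanding $\sqnorm{u^i - g^i}$ and using this inequality gives:
\begin{align*}
    V(u, p) - V(u - g, p)
    &= \sum_{i=1}^{n} \left(2\inp{u^i}{w^i} - p^i \sqnorm{w^i}\right) \\
    &\leq \sum_{i=1}^{n} \left(2\inp{u^i}{w^i} - q^i \sqnorm{w^i}\right)
    \leq V(u, q),
\end{align*}
where the last step is $\sqnorm{u^i - q^i w^i}/q^i \geq 0$.
\end{proof}

The argument is modeled on the Pythagorean inequality for projections onto
convex sets. Its last step is the familiar duality for norms defined as infima
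of weighted quadratics \citep{bach2012,micchelli2013,mcdonald2016}. For this
sampler, the closest earlier statement we know is Lemma 2 of
\citet{elhanchi2020}, which bounds the excess variance linearly in the table
error and assumes bounded gradients. Proposition \ref{pythagoras} is quadratic
in that error, and so matches the Lyapunov function directly.

\subsection{Useful lemmas}
We measure the current and the stored gradients against those at $\xstar$:
\begin{equation*}
    G_k \coloneqq \frac{1}{n}\sum_{i=1}^{n}
    \sqnorm{\nabla f_i(x_k) - \nabla f_i(\xstar)}, \qquad
    H_k \coloneqq \frac{1}{n}\sum_{i=1}^{n}
    \sqnorm{g_k^i - \nabla f_i(\xstar)}.
\end{equation*}
The remaining statements of this section are proved in Appendix
\ref{missing_proofs}. The first is the identity behind Lemma 3 of
\citet{elhanchi2021}.

\begin{lemma}
\label{tracking}
For every $k \geq 0$, $\Ek{H_{k+1}} = (1 - \eps_k) H_k + \eps_k G_k$.
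\end{lemma}

The second comes from Proposition \ref{pythagoras}, applied to the gradients at
$\xstar$.

\begin{lemma}
\label{second_moment}
If $\eps_k < 1/n$, then:
\begin{equation*}
    \Ek{\sqnorm{v_k}} \leq \frac{2}{n\eps_k}(G_k + H_k)
    + \frac{2\sigma_*^2}{1 - n\eps_k}.
\end{equation*}
\end{lemma}

Up to the factor $1/(n\eps_k)$, the first term is the usual second moment bound
for SAGA. The rest of the analysis can therefore proceed as it does for SAGA.

\subsection{Main results}
For a weight $a \in (0,1)$, define the Lyapunov function:
\begin{equation*}
    T^k \coloneqq \frac{\alpha_k}{n\eps_k}\frac{a}{L}
    \sum_{i=1}^{n} \sqnorm{g_k^i - \nabla f_i(\xstar)} + \sqnorm{x_k - \xstar}.
\end{equation*}

\begin{theorem}
\label{main}
Let $a \in (0,1)$ and $\zeta \coloneqq \min\{L/n, \mu\}$. Under Assumptions
\ref{strongly-convex}--\ref{smooth}, run SRG with parameters such that, for all
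$k$:
\begin{equation*}
    \text{(i) } \frac{\alpha_k}{\eps_k} \text{ is constant}, \qquad
    \text{(ii) } 0 < \eps_k \leq \frac{1}{2n}, \qquad
    \text{(iii) } \alpha_k \leq
    \min\left\{\frac{1-a}{2}, \frac{a}{a+2}\right\}\frac{n\eps_k}{L}.
\end{equation*}
Then for every $k \geq 0$:
\begin{equation*}
    \E{T^{k+1}} \leq (1 - \alpha_k\zeta)\,\E{T^k}
    + (1 + 2n\eps_k)\, 2\alpha_k^2\sigma_*^2.
\end{equation*}
\end{theorem}

Theorem 1 of \citet{elhanchi2021} is this statement with $a = 0.673$ and with
(iii) replaced by $\alpha_k \leq n\eps_k/(20L)$. For that $a$, the minimum in
(iii) is $0.1635 > 1/20$, so their theorem is a special case. For $a = 1/2$,
condition (iii) reads $\alpha_k \leq n\eps_k/(5L)$.

Their two corollaries, for constant and for decreasing step sizes, use only this
recursion. We record the first with the wider range of step sizes.

\begin{corollary}
\label{constant}
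If in addition $\alpha_k = \alpha$ and $\eps_k = \eps$ for all $k$, then:
\begin{equation*}
    \E{T^k} \leq (1 - \alpha\zeta)^k\, T^0
    + (1 + 2n\eps)\frac{2\alpha\sigma_*^2}{\zeta}.
\end{equation*}
\end{corollary}

\appendix

\section{Standard results}
The assumptions on $F$ and the $f_i$ are used through one textbook inequality
\citep[cf.][Theorem 2.1.5]{nesterov2004}.

\begin{lemma}
\label{standard}
Under Assumptions \ref{strongly-convex}--\ref{smooth},
$2\inp{\nabla F(x_k)}{x_k - \xstar} \geq \mu\sqnorm{x_k - \xstar} + G_k/L$.
\end{lemma}
\begin{proof}
The function
$h_i(x) \coloneqq f_i(x) - f_i(\xstar) - \inp{\nabla f_i(\xstar)}{x - \xstar}$
is non-negative and has an $L$-Lipschitz gradient. Hence:
\begin{equation*}
    0 \leq h_i\bigl(x_k - \nabla h_i(x_k)/L\bigr)
    \leq h_i(x_k) - \frac{1}{2L}\sqnorm{\nabla h_i(x_k)}.
\end{equation*}
Since $\nabla F(\xstar) = 0$, the average of these inequalities is
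$G_k/L \leq 2[F(x_k) - F(\xstar)]$. By Assumption \ref{strongly-convex}, the
right side is at most
$2\inp{\nabla F(x_k)}{x_k - \xstar} - \mu\sqnorm{x_k - \xstar}$.
\end{proof}

\section{Missing proofs}
\label{missing_proofs}

\subsection{Proof of Lemma \ref{tracking}}
\begin{proof}
Entry $i$ is overwritten with $\nabla f_i(x_k)$ with probability
$p_k^i \cdot \eps_k/p_k^i = \eps_k$, and is otherwise unchanged. The claim
follows by linearity of expectation.
\end{proof}

\subsection{Proof of Lemma \ref{second_moment}}
We compare $p_k$ with a mixture of the best distribution at $\xstar$ and the
uniform one. Such mixing is a standard device \citep{auer2002,borsos2018}.

\begin{proof}
Let $u^i \coloneqq \nabla f_i(\xstar)$, and choose $r \in \Delta$ with
$\norm{u^i} = n\sigma_* r^i$ for all $i$ (any $r$ will do if $\sigma_* = 0$).
Then $q^i \coloneqq \eps_k + (1 - n\eps_k) r^i$ defines a point of
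$\Delta(\eps_k)$, and $r^i/q^i \leq 1/(1 - n\eps_k)$ gives:
\begin{equation*}
    V(u, q) = n^2\sigma_*^2 \sum_{i=1}^{n} \frac{(r^i)^2}{q^i}
    \leq \frac{n^2\sigma_*^2}{1 - n\eps_k}.
\end{equation*}
With $z^i \coloneqq \nabla f_i(x_k) - u^i$, equation (\ref{moments}) yields:
\begin{align*}
    n^2\,\Ek{\sqnorm{v_k}} = V(z + u, p_k)
    &\leq 2V(z, p_k) + 2V(u, p_k) \\
    &\leq 2V(z, p_k) + 2V(u - g_k, p_k) + 2V(u, q) \\
    &\leq \frac{2n}{\eps_k}(G_k + H_k) + \frac{2n^2\sigma_*^2}{1 - n\eps_k}.
\end{align*}
The first line uses $\sqnorm{z^i + u^i} \leq 2\sqnorm{z^i} + 2\sqnorm{u^i}$, the
second uses Proposition \ref{pythagoras}, and the third uses
$p_k^i \geq \eps_k$ and the bound on $V(u,q)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
By (i), the numbers $\theta \coloneqq L\alpha_k/(n\eps_k)$ and
$c \coloneqq a\alpha_k/(L\eps_k) = an\theta/L^2$ do not depend on $k$, and
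$T^k = cH_k + \sqnorm{x_k - \xstar}$. By (\ref{moments}) and Lemmas
\ref{second_moment} and \ref{standard}:
\begin{align*}
    \Ek{\sqnorm{x_{k+1} - \xstar}}
    &= \sqnorm{x_k - \xstar} - 2\alpha_k\inp{\nabla F(x_k)}{x_k - \xstar}
    + \alpha_k^2\,\Ek{\sqnorm{v_k}} \\
    &\leq (1 - \alpha_k\mu)\sqnorm{x_k - \xstar} - \frac{\alpha_k}{L}G_k
    + \frac{2\theta\alpha_k}{L}(G_k + H_k)
    + \frac{2\alpha_k^2\sigma_*^2}{1 - n\eps_k}.
\end{align*}
Lemma \ref{tracking} gives
$\Ek{cH_{k+1}} = cH_k + \frac{a\alpha_k}{L}(G_k - H_k)$. Adding the two:
\begin{equation*}
    \Ek{T^{k+1}} \leq T^k - \alpha_k\mu\sqnorm{x_k - \xstar}
    - \frac{\alpha_k}{L}\bigl[(1 - a - 2\theta)G_k + (a - 2\theta)H_k\bigr]
    + \frac{2\alpha_k^2\sigma_*^2}{1 - n\eps_k}.
\end{equation*}
Condition (iii) says exactly that $1 - a - 2\theta \geq 0$ and
$a - 2\theta \geq a\theta$. As $a\theta/L = cL/n$, the two subtracted terms
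total at least:
\begin{equation*}
    \alpha_k\mu\sqnorm{x_k - \xstar} + \alpha_k\frac{L}{n}\,cH_k
    \geq \alpha_k\zeta\, T^k.
\end{equation*}
Finally, (ii) gives
$(1 + 2n\eps_k)(1 - n\eps_k) = 1 + n\eps_k(1 - 2n\eps_k) \geq 1$, so
$1/(1 - n\eps_k) \leq 1 + 2n\eps_k$. Taking total expectations completes the
proof.
\end{proof}

\subsection{Proof of Corollary \ref{constant}}
\begin{proof}
By (iii), $0 < \alpha\zeta \leq \alpha L/n < \eps < 1$. Iterate Theorem
\ref{main} and use $\sum_{t \geq 0}(1 - \alpha\zeta)^t = 1/(\alpha\zeta)$.
\end{proof}

\end{document}
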